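# All Semi-Markovian Causal Models Are Solvable by Credal Networks (and Exactly the Rectangular Ones Are Credal Networks)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data constrain, but seldom determine, the latent distributions of a structural causal model. Zaffalon, Antonucci and Cabañas proved that the constraints define a credal network when the model is quasi-Markovian. We remove this hypothesis in two steps. First, we show that a finite, uniquely solvable model is a credal network for all data if and only if it is *rectangular*: the latent states behind each observation form a Cartesian product. Neither acyclicity nor positive data are needed. Second, we map *every* finite semi-Markovian model, in polynomial time, to a credal network with auxiliary nodes that gives the *exact* bounds of all interventional and counterfactual queries. This network uses a single curved credal set, and no network of polytopes can replace it. For a fixed model and data, polytopes reach error $\varepsilon$ with size $O(\log(1/\varepsilon))$, and this order is optimal. Continuous variables are also discussed.

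## 1. Introduction

Questions about causes have always outrun the observations available to answer them. Structural causal models (Pearl, 2009) make the gap precise. Many latent distributions can explain the same data while disagreeing about an intervention or a counterfactual. The answer to a causal query is then an interval.

Zaffalon et al. (2020) obtain such intervals from *credal networks* (Cozman, 2000). Their main theorem concerns finite acyclic models with strictly positive data and one exogenous parent per endogenous variable. In these *quasi-Markovian* models, the compatible latent distributions form a product of polytopes. The construction is exponential in the number of children of a confounder, and more general and continuous models are left as future work.

The restriction to one exogenous parent remains in the exact map of the journal version (Zaffalon et al., 2024), and in the methods of Shridharan and Iyengar (2023) and Bjøru et al. (2025). General models are handled by polynomial programs, whose constraints couple the latent distributions (Zhang et al., 2022; Duarte et al., 2024). Another line of work leaves the equations unrestricted and asks which diagrams and queries lead to a linear program. Sachs et al. (2023) give sufficient conditions, and Bellot (2026) gives a characterization for at most two hidden causes per confounded component.

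In this paper the equations are given, as in the original theorem, and the pattern of confounding is arbitrary. We distinguish two questions.

- When *is* a model a credal network over its own variables? Theorem 1 gives a necessary and sufficient condition, strictly weaker than quasi-Markovianity.
- When is a model *solvable by* a credal network with auxiliary nodes? Theorem 4 shows that every semi-Markovian model is, exactly and with polynomial size.

The second result uses a non-polyhedral credal set and one extra term in the conditioning formula. Proposition 6 shows why both are there.

Section 2 fixes the notation. Section 3 treats rectangular models and Section 4 the general case. Section 5 determines what can be done with polytopes, and Section 6 concludes. All proofs are in Appendix A.

## 2. Background Material

### 2.1 Bayesian and Credal Networks

A variable $X$ takes values in a set $\Omega_X$, which is finite except in Proposition 3. A *credal set* (CS) is a closed convex set of probability mass functions (PMFs). It is *precise* if it has one element and *vacuous* if it contains all PMFs. We write $[\cdot]$ for the indicator of a statement.

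A *credal network* (CN) is a Bayesian network (BN) whose local PMFs are replaced by CSs. Choosing one PMF from each CS gives a BN. The *members* of the CN are the mixtures of the joint PMFs of these BNs, and $\overline{\mathbb E}$ is the maximum expectation over the members. We call a CN *ordinary* if all its CSs are polytopes.

### 2.2 Structural Causal Models

A *structural causal model* (SCM) $M$ has exogenous variables $\mathbf U$, endogenous variables $\mathbf X$, and a structural equation (SE) $X=f_X(\mathrm{Pa}(X))$ for each $X\in\mathbf X$, given as a table. The parents $\mathrm{Pa}(X)$ may include any number of exogenous variables.

We assume $M$ *uniquely solvable*: for each $\mathbf u$, the SEs have exactly one solution $\mathbf x=\Phi(\mathbf u)$. This is automatic if the causal diagram is acyclic, in which case $M$ is *semi-Markovian*.

The exogenous variables are independent. A family $\theta=(\theta_U)_{U\in\mathbf U}$ of PMFs therefore induces a distribution $P_\theta$ of $(\mathbf U,\mathbf X)$. The *identification* of an empirical PMF $\tilde P(\mathbf X)$ is

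$$\mathcal K_{M,\tilde P}:=\{\theta: P_\theta(\mathbf X)=\tilde P(\mathbf X)\}.$$

### 2.3 Queries and Causal Bounds

A *query* consists of a function $g:\Omega_{\mathbf U}\to[0,1]$ and an event $e\subseteq\Omega_{\mathbf U}$. Potential outcomes are functions of $\mathbf U$, so this covers conditional interventional and counterfactual probabilities with any number of worlds. The *upper causal bound* is

$$\overline Q(g|e):=\sup\{\mathbb E_\theta[g|e]:\theta\in\mathcal K_{M,\tilde P},\ P_\theta(e)>0\}.$$

Whenever we use it, the set on the right is assumed nonempty. We write $\overline Q(g)$ if $e=\Omega_{\mathbf U}$. The lower bound is $1-\overline Q(1-g|e)$.

## 3. Coping with Several Exogenous Parents

### 3.1 Rectangular Case

Call the nonempty sets $\Phi^{-1}(\mathbf x)$ the *cells* of $M$. We say that $M$ is *rectangular* if every cell is a Cartesian product,

$$\Phi^{-1}(\mathbf x)=\prod_{U\in\mathbf U}A_U(\mathbf x).$$

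The sets $A_U(\mathbf x)\subseteq\Omega_U$ are the *sides* of the cell.

**Example 1.** Let $J=U_0$ tell whether a patient is in a trial. The treatment is $T=U_1$ if $J=1$, and $T=c(U_2)$ if $J=0$. The outcome is $Y=f(T,U_2)$. As $T$ has two exogenous parents, the model is not quasi-Markovian. Yet the cells of $(1,t,y)$ and $(0,t,y)$ are

$$\{1\}\times\{t\}\times\{u_2:f(t,u_2)=y\},\qquad \{0\}\times\Omega_{U_1}\times\{u_2:c(u_2)=t,\ f(t,u_2)=y\},$$

so it is rectangular.

More generally, suppose that for each SE and each $\mathbf x$ the states $\mathbf u$ satisfying that SE form a product. Then $M$ is rectangular, and its sides are obtained by intersecting those of the SEs. This covers quasi-Markovian models and their uniquely solvable cyclic analogues. It also covers context-specific confounding, as in Example 1, and censored observations $X=(\min(U_1,U_2),[U_1\le U_2])$.

In a rectangular model the log-likelihood is a sum of terms

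$$L_U(\theta_U):=\sum_{\mathbf x\in\operatorname{supp}\tilde P}\tilde P(\mathbf x)\log\theta_U(A_U(\mathbf x)),$$

one for each exogenous variable. This suggests the following procedure.

> **Algorithm 1.** Given a rectangular $M$ and a PMF $\tilde P$, return $\mathcal K_{M,\tilde P}$.
>
> 1. If some $\mathbf x\in\operatorname{supp}\tilde P$ is outside the range of $\Phi$, return $\emptyset$.
> 2. For each $U$, find a maximizer $\theta_U^*$ of the concave function $L_U$.
> 3. If $P_{\theta^*}(\mathbf X)\ne\tilde P(\mathbf X)$, return $\emptyset$.
> 4. Return the product of the polytopes
> $$K(U):=\{\theta_U:\theta_U(A_U(\mathbf x))=\theta^*_U(A_U(\mathbf x))\text{ for all }\mathbf x\in\operatorname{supp}\tilde P\}.$$

A nonempty output is a CN with roots $\mathbf U$ and a deterministic child $\mathbf X=\Phi(\mathbf U)$. Rectangularity is exactly what such a description requires.

**Theorem 1.** *For a uniquely solvable SCM $M$, the following are equivalent.*

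1. *For every $\tilde P$, the set $\mathcal K_{M,\tilde P}$ is a Cartesian product with one factor for each $U\in\mathbf U$.*
2. *For every $\tilde P$, the set $\mathcal K_{M,\tilde P}$ is convex.*
3. *$M$ is rectangular.*
4. *$M$ has the same cells as a uniquely solvable, possibly cyclic, SCM over $\mathbf U$ in which each SE has one exogenous parent, shared with no other SE.*

*Under these conditions, Algorithm 1 returns $\mathcal K_{M,\tilde P}$ for every $\tilde P$.*

The proof builds on the likelihood characterization of compatibility by Zaffalon et al. (2024). Rectangles are a classical tool in communication complexity, where the Pythagorean lemma of Bar-Yossef et al. (2004) yields the analogous product property for two-party protocols.

Each $K(U)$ has one constraint per distinct record in the data, whatever the number of children of $U$. For quasi-Markovian models and compatible positive data, the polytopes are those of Zaffalon et al. (2020). There, the right-hand sides are products of empirical conditional probabilities (Tian and Pearl, 2002). No such formula can replace line 2 in general.

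**Example 2.** Let $U_1,U_2\in\{0,1,2\}$, with the five cells

$$\{1\}\times\{1\},\quad \{0,1\}\times\{0\},\quad \{2\}\times\{0,1\},\quad \{1,2\}\times\{2\},\quad \{0\}\times\{1,2\}.$$

This is the pinwheel familiar from rectangular layouts, where areas are known to determine side lengths (Eppstein et al., 2012). Give each cell empirical probability $1/5$. With $a=1/\sqrt5$, the PMFs $\theta_{U_1}=\theta_{U_2}=(\frac{1-a}2,a,\frac{1-a}2)$ are compatible with the data. Every singleton is a side, so by Theorem 1 no other PMFs are. Rational data thus identify an irrational probability.

### 3.2 Positive and Continuous Data

The converse in Theorem 1 uses empirical PMFs with zeros. It gives a short certificate of failure: two states in one cell, and a mix of their coordinates outside it. If only positive data are considered, no efficiently checkable certificate exists unless $\mathrm{NP}=\exists\mathbb R$, the class of the existential theory of the reals.

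**Proposition 2.** *It is $\exists\mathbb R$-hard to decide whether a semi-Markovian SCM admits a strictly positive $\tilde P$ for which $\mathcal K_{M,\tilde P}$ is not a Cartesian product.*

Theorem 1 drops acyclicity from the original theorem. One can drop finiteness instead, but not both.

**Proposition 3.** *Let all variables take values in standard Borel spaces, and let*

$$X_k=f_k\big(X_{<k},U_{j_k(X_{<k})}\big),\qquad k=1,\dots,r,$$

*with Borel maps $f_k$ and $j_k$. Then every $\mathcal K_{M,\tilde P}$ is a product of convex sets defined by linear constraints. This fails for uniquely solvable cyclic models with real variables, even with one private exogenous parent per SE.*

## 4. Beyond Rectangularity

A small model shows what goes wrong without rectangularity.

**Example 3.** Let $S,V_0,V_1$ be binary exogenous variables and let $J=U_0\in\{0,1,2\}$. Set

$$X=S\ \text{ if }J=0,\qquad X=V_S\ \text{ if }J=1,\qquad X=V_{1-S}\ \text{ if }J=2.$$

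The three potential outcomes of $X$ determine $(S,V_0,V_1)$. Take $\tilde P(J,X)$ uniform and write $p_i=\theta_{V_i}(1)$. Compatibility means that $U_0$ and $S$ are uniform and $p_0+p_1=1$.

The counterfactual $P(X_{J=1}=1,X_{J=2}=1)$ equals $p_0p_1$, so its upper bound is $1/4$. Clustering $(S,V_0,V_1)$ into one variable makes the model quasi-Markovian but forgets independence, and the bound becomes $1/2$.

The compatible PMFs of $(V_0,1-V_1)$ in this example are those of two independent tosses of one coin. Their convex hull is

$$K_*:=\operatorname{conv}\big\{\big((1-p)^2,\ p(1-p),\ p(1-p),\ p^2\big):p\in[0,1]\big\},$$

a planar region bounded by a parabola and a chord. A root with states $\{0,1\}^2$ and CS $K_*$ will be called a *coin pair*. Coin pairs are the only imprecise nodes we need.

From now on $M$ is any semi-Markovian SCM, and $\tilde P$ is a marginal of a BN with rational tables. A dataset is a special case, with a root that indexes the records. Let $s$ be the bit size of $M$ and this BN. Put $n:=\sum_U(|\Omega_U|-1)$, and assume $n\ge1$. Let $N=O(s^3)$ be the integer given by Lemma 7 in the appendix.

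> **Algorithm 2.** Given $M$ and $\tilde P$, return a CN $\mathcal N$.
>
> 1. For each $U$ and each $1\le j<|\Omega_U|$, add a coin pair $(B_{U,j},B'_{U,j})$.
> 2. Let $U$ take its $j$-th state for the first $j$ with $B_{U,j}=1$, and its last state if there is none. Define $U'$ likewise from the $B'_{U,j}$.
> 3. Compute $\mathbf X$ from $\mathbf U$, and $\mathbf X'$ from $\mathbf U'$, by two copies of the SEs.
> 4. Add two independent copies of the data BN, with outputs $\mathbf Y$ and $\mathbf Y'$.
> 5. Set $G_0:=1$ and
> $$C_0:=[\mathbf X=\mathbf X']-[\mathbf X=\mathbf Y']-[\mathbf Y=\mathbf X']+[\mathbf Y=\mathbf Y'].$$
> 6. For $k=1,\dots,N$, add a coin pair $(T_k,T_k')$ and set $G_k:=G_{k-1}T_k$. Let $C_k$ equal $C_{k-1}$ or $2G_{k-1}T_kT_k'$, each with probability $1/2$.
> 7. Call $G:=G_N\in\{0,1\}$ the *gate* and $C:=C_N\in\{-2,\dots,2\}$ the *cost*.

The expectation of $C_0$ is the squared distance between model and data. Line 6 takes $N$ successive square roots of this misfit. The resulting cost outweighs anything a query could gain by leaving $\mathcal K_{M,\tilde P}$.

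**Theorem 4.** *For every semi-Markovian SCM, Algorithm 2 runs in time polynomial in $s$, and its output has the following properties.*

*(a) Every member $P$ has $\mathbb E_P[C_0]\ge0$. The marginals $P(\mathbf U)$ of the members with $\mathbb E_P[C_0]=0$ form exactly the convex hull of $\{P_\theta(\mathbf U):\theta\in\mathcal K_{M,\tilde P}\}$.*

*(b) For every query,*

$$\overline Q(g|e)=\sup_{P\in\mathcal N:\ P(e,G=1)>0}\ \frac{\mathbb E_P[g\,1_e\,G]-\mathbb E_P[C]}{P(e,G=1)}.\tag{1}$$

*Moreover, for every $\mu\in[0,1]$,*

$$\overline Q(g|e)\le\mu\iff\overline{\mathbb E}\big[(g-\mu)1_eG-C\big]\le0.\tag{2}$$

The network does not depend on the query, and no constraint links its CSs in (b). Each member with $P(e,G=1)>0$ gives a guaranteed lower estimate of $\overline Q(g|e)$, even if it does not fit the data.

Without $C$, Equation (2) would be the generalized Bayes rule (Walley, 1991). It can be used in the same way, by bisection on $\mu$. Attach to $\mathbf U$ the twin network computing $g$ and $1_e$, and add a binary node that is true with probability $\frac12+\frac16((g-\mu)1_eG-C)$. Each step then asks whether the upper probability of this node exceeds $1/2$.

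Several ingredients have precedents. Navascués and Wolfe (2020) use copies of a model to linearize a squared distance. Exact penalties based on the Łojasiewicz inequality appear in Dedieu (1992), and effective forms of that inequality in Solernó (1991). Repeated squaring is standard in the complexity theory of the reals. What is new here is the realization of an exact penalty, for all queries at once, inside one polynomial-size CN.

## 5. Causal Analysis by Ordinary Credal Networks

Most CN algorithms expect polytopes. Fix $b\ge1$, omit lines 6 and 7 of Algorithm 2, and replace each remaining coin pair as follows.

Add vacuous binary roots $\beta_1,\dots,\beta_b$. Put $D_0:=0$, and let $D_j$ equal $D_{j-1}$ or $\beta_j$, each with probability $1/2$. Build a second chain $D'_j$ on the same roots, and use $(D_b,D'_b)$ as the two tosses. The result is an ordinary CN $\mathcal N_b$ with $\mathrm{poly}(s)+O(nb)$ nodes and table entries.

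**Theorem 5.** *If $\mathcal K_{M,\tilde P}\neq\emptyset$, then in $\mathcal N_b$, for every $g:\Omega_{\mathbf U}\to[0,1]$,*

$$-5n^2\,2^{-b}\ \le\ \overline{\mathbb E}\big[g-2^bC_0\big]-\overline Q(g)\ \le\ 2^{\,1-b/2^N}.$$

One marginal inference, increased by $5n^22^{-b}$, thus gives a certified outer bound. For a fixed model and data, error $\varepsilon$ needs only $O(\log(1/\varepsilon))$ nodes. Conditioning on an observational event is covered too, since its probability is known.

The next result shows that this order is optimal, and accounts for the two unusual features of Theorem 4.

**Proposition 6.**

*(a) Consider Example 3 and any ordinary CN containing $\mathbf U$, a binary node $G$ and a real-valued node $C$. Suppose its CSs are described by $\sigma$ vertices or inequalities in total. Then Equation (1) is wrong by at least $4^{-\sigma-3}$ for some query. This includes plain conditioning, where $C=0$.*

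*(b) There are a semi-Markovian SCM and a counterfactual event with the following property. Take any finite CN, with arbitrary CSs, in which the data enter only through precise roots with PMF $\tilde P$. No fixed upper conditional probability of this CN equals the upper causal bound for all compatible positive $\tilde P$.*

## 6. Conclusions

Quasi-Markovianity is not the limit of the credal approach to causality. A finite, uniquely solvable model is a credal network for all data exactly when it is rectangular. Every finite semi-Markovian model is exactly solvable by a credal network of polynomial size, and one parabola supplies all the nonlinearity required.

These results concern representation, and we have run no numerical tests. Inference in CNs remains hard, the test (2) may require very high precision, and the constant in our $O(\log(1/\varepsilon))$ bound is exponential in a polynomial of the input size. Finding classes of models for which a small $N$ suffices is a natural next step.

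## Appendix A. Proofs

We abbreviate $\mathcal K_{M,\tilde P}$ to $\mathcal K$.

### Proof of Theorem 1

*Correctness of the algorithm, and $3\Rightarrow1,2$.* Line 1 is clearly correct, so suppose every observed $\mathbf x$ has a cell.

Each $L_U$ is upper semicontinuous on a simplex and finite at the uniform PMF, so it attains a finite maximum. It is a strictly concave function of the vector $(\theta_U(A_U(\mathbf x)))_{\mathbf x\in\operatorname{supp}\tilde P}$, which depends linearly on $\theta_U$. All maximizers therefore share this vector, and $K(U)=\arg\max L_U$.

Rectangularity gives $P_\theta(\mathbf x)=\prod_U\theta_U(A_U(\mathbf x))$. Hence

$$L(\theta):=\sum_{\mathbf x\in\operatorname{supp}\tilde P}\tilde P(\mathbf x)\log P_\theta(\mathbf x)=\sum_UL_U(\theta_U),$$

and $\arg\max L=\prod_UK(U)$.

By Gibbs' inequality, $L(\theta)\le\sum_{\mathbf x}\tilde P(\mathbf x)\log\tilde P(\mathbf x)$, with equality exactly when $\theta\in\mathcal K$. So $\mathcal K$ is either empty or equal to $\arg\max L$. Line 3 distinguishes the two cases.

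*$1\Rightarrow3$ and $2\Rightarrow3$.* Let $A=\Phi^{-1}(\mathbf x)$ be a cell, and let $\tilde P$ be the point mass at $\mathbf x$. Then $\theta\in\mathcal K$ if and only if $\prod_U\operatorname{supp}\theta_U\subseteq A$. In particular, the family $\delta_{\mathbf u}$ of point masses at the coordinates of $\mathbf u$ is in $\mathcal K$ if and only if $\mathbf u\in A$.

If $\mathcal K$ is a product, then so is $A$. If $\mathcal K$ is convex, it contains the average of the $\delta_{\mathbf u}$ over $\mathbf u\in A$. The supports of this average are the projections of $A$, so $A$ again equals the product of its projections.

*$4\Rightarrow3$.* In the model of condition 4, unique solvability means that $\mathbf u$ is in the cell of $\mathbf x$ exactly when $(\mathbf u,\mathbf x)$ satisfies all SEs. For fixed $\mathbf x$, each SE restricts one coordinate of $\mathbf u$.

*$3\Rightarrow4$.* Let $\mathbf U=(U_1,\dots,U_m)$, and label the cells by the integers modulo $q$, where $q$ is their number. If $m=1$, let $X_1$ be the label of the cell of $U_1$.

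Otherwise put $X_0:=X_m$. Let $X_i$ be the first label in the list $X_{i-1},X_{i-1}+1,\dots$ whose $i$-th side contains $U_i$. Fix $\mathbf u$, and let $\ell$ be the label of its cell. The constant assignment $\ell$ is a solution.

Take any solution, and put $d(x):=(\ell-x)\bmod q$. Each search stops at $\ell$ at the latest, so $d(x_i)\le d(x_{i-1})$. Going round the cycle shows that all $x_i$ equal one label $\ell'$. Every side of cell $\ell'$ contains the corresponding $u_i$, so $\ell'=\ell$. The new model is thus uniquely solvable, with the same cells as $M$. ∎

### Proof of Proposition 2

*Step 1: observing prescribed marginals.* Let $h_1,\dots,h_k$ be functions of a family $\mathbf W$ of exogenous variables. Add exogenous variables $U_I\in\{0,\dots,k\}$, binary $S$ and $O_0$, and $O_j$ with values in the range of $h_j$. Define endogenous variables $I=U_I$ and

$$X_0=\begin{cases}S&\text{if }I=0,\\O_0&\text{otherwise,}\end{cases}\qquad X_j=\begin{cases}h_j(\mathbf W)&\text{if }I=j\text{ and }S=1,\\O_j&\text{otherwise.}\end{cases}$$

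A positive endogenous PMF determines the PMFs of $U_I$, $S$ and all $O_j$, and forces them to be positive. Through $P(X_j|I=j)$ it then determines the law of each $h_j(\mathbf W)$. Conversely, these laws determine the endogenous PMF, which is positive whenever $U_I$, $S$ and the $O_j$ have positive PMFs.

Call two specifications of the PMFs of $\mathbf W$ equivalent if they give each $h_j$ the same law. Up to singleton factors, the nonempty identifications of positive data are exactly the equivalence classes.

*Step 2: the reduction.* It is $\exists\mathbb R$-hard to decide whether a system of equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al., 2022). Replace any equation $yy=1$ by $y=1$.

Let $\mathbf W$ consist of $Y_i\in\{1/2,2\}$ for each unknown $y_i$, together with $R\in\{1,\dots,14\}$ and $V,V'\in\{-1,1\}$. For each equation, let $d$ be its left side minus its right side, evaluated at the $Y_i$. Then $4d$ is an integer with $|4d|\le14$. By independence, $\mathbb E[d]$ is the residual of the equation at $y_i=\mathbb E[Y_i]$.

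Define *tests*, with values in $\{-1,0,1\}$, as

$$\operatorname{sign}(d)\,[R\le4|d|]\ \text{ for each equation},\qquad [R=l]-[R=l+1]\ \text{ for }1\le l\le13.$$

All tests have mean zero if and only if $R$ is uniform and $(\mathbb E[Y_i])_i$ solves the system.

As the functions $h_j$, take the $Y_i$, $R$, $VV'$, and $VD$ for every test $D$. Each has at most five arguments, so the SCM has polynomial size. Knowing the law of $VD$ is the same as knowing $P(D\ne0)$ and $\mathbb E[V]\,\mathbb E[D]$.

Within a class, the PMFs of the $Y_i$ and $R$ are fixed. If the system has no solution, some test has nonzero mean, and this fixes $\mathbb E[V]$. Only the PMF of $V'$ can vary, so every class is a product.

If the system has a solution, make all test means zero. One class then contains $(\mathbb E[V],\mathbb E[V'])=(1,0)$ and $(0,1)$, but not $(1,1)$. ∎

### Proof of Proposition 3

A probability kernel into a product of two standard Borel spaces factors into its first marginal and a jointly measurable conditional kernel (Kallenberg, 2017, Chapter 1).

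For a law $\theta_i$ of $U_i$, define kernels recursively from $\pi_i^0:=\theta_i$. Where $j_k(x_{<k})\ne i$, put $\pi_i^k:=\pi_i^{k-1}$. Where $j_k(x_{<k})=i$, draw $U_i$ from $\pi_i^{k-1}(\cdot|x_{<k})$ and factor the law of $(f_k(x_{<k},U_i),U_i)$ as

$$\kappa_i^k(dx_k|x_{<k})\ \pi_i^k(du_i|x_{\le k}).$$

These kernels are chosen as functions of $\theta_i$ alone.

By induction on $k$, under $P_\theta$ the law of $X_k$ given $x_{<k}$ is $\kappa^k_{j_k(x_{<k})}$, and the law of $\mathbf U$ given $x_{\le k}$ is $\bigotimes_i\pi_i^k$. Indeed, given $x_{<k}$, the $U_i$ are independent and $X_k$ is a function of just one of them.

Consequently $\theta\in\mathcal K$ if and only if, for all $i$ and $k$,

$$\kappa_i^k(\cdot|x_{<k})=\tilde P(X_k\in\cdot\,|x_{<k})\quad\text{for }\tilde P\text{-almost every }x_{<k}\text{ with }j_k(x_{<k})=i.$$

Necessity is the uniqueness of conditional laws, and sufficiency follows by induction on $k$. The conditions with index $i$ involve only $\theta_i$, so $\mathcal K$ is a product. If $\theta^*\in\mathcal K$, its $i$-th factor is $\{\theta_i:P_{(\theta_i,\theta^*_{-i})}(\mathbf X)=\tilde P\}$. These constraints are linear in $\theta_i$.

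For the last claim, take $U_i=(A_i,W_i)\in\{0,\frac12\}\times\mathbb R$ and

$$X_1=A_1X_2+W_1,\qquad X_2=A_2X_1+W_2.$$

The solution is unique because $A_1A_2\ne1$. Let $\alpha$ be the law with $A=0$ and $W$ standard normal. Let $\gamma$ be the law with $A=\frac12$ and $W$ centred normal of variance $\frac34$. Both $(\alpha,\gamma)$ and $(\gamma,\alpha)$ give the standard bivariate normal law with correlation $\frac12$, whereas $(\alpha,\alpha)$ makes $X_1$ and $X_2$ independent. ∎

### An Error Bound

Let $p\in[0,1]^n$ list the biases of independent coins $B_{U,j}$. Line 2 of Algorithm 2 turns them into exogenous PMFs $\theta(p)$. Every $\theta$ arises in this way: take as $j$-th bias the probability of the $j$-th state given that no earlier state occurs, and any value if that condition has probability zero.

Write $\mathbb E_p$ for $\mathbb E_{\theta(p)}$, and put

$$F(p):=\sum_{\mathbf x}\big(P_{\theta(p)}(\mathbf x)-\tilde P(\mathbf x)\big)^2\in[0,2],\qquad Z:=\{p\in[0,1]^n:F(p)=0\}.$$

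Thus $\theta(Z)=\mathcal K$. If $Z\ne\emptyset$, let $\rho(p):=\min\{1,\sqrt n\,\operatorname{dist}(p,Z)\}$, with the Euclidean distance.

Let $z\in Z$ be nearest to $p$. Coins with biases $p$ and $z$ can be coupled so that they differ with probability at most $\min\{1,\|p-z\|_1\}\le\rho(p)$. So, if $\varphi(\mathbf U)$ takes values in an interval of length one,

$$\mathbb E_p[\varphi]\le\max_{z\in Z}\mathbb E_z[\varphi]+\rho(p).\tag{3}$$

**Lemma 7.** *There is an absolute integer constant $c$ such that $N:=cs^3$ has the following property. If $Z\neq\emptyset$, then for all $p\in[0,1]^n$,*

$$\rho(p)\le2\,\big(F(p)/2\big)^{1/2^N}.$$

*Proof.* We use quantifier elimination in the following form (Basu et al., 2006, Theorem 14.16). Consider a formula with two free real variables and two blocks of $n$ quantified real variables. Suppose its atoms are sign conditions on integer polynomials of degree at most $d$, with $d\ge2$, and coefficient bit size at most $\tau$. Then it has a quantifier-free equivalent whose integer polynomials have degree $d^{O(n^2)}$ and bit size $\tau d^{O(n^2)}$.

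Each $P_{\theta(p)}(\mathbf x)$ is a sum of products $\prod_jp_j^{a_j}(1-p_j)^{1-a_j}$ with $a\in\{0,1\}^n$, and each $a$ occurs for exactly one $\mathbf x$. So $F$ has degree at most $2n$, and the absolute values of its coefficients sum to at most $(4^n+1)^2$. Let $\Lambda$ be the product of all denominators in the data BN. Since $n\le s$, the polynomial $\Lambda^2F$ has integer coefficients of $O(s)$ bits.

Let $W$ be the set of $(\delta,\eta)\in\mathbb R^2$ satisfying

$$\exists q\in[0,1]^n\ \forall z\in[0,1]^n:\quad F(q)\le\eta\ \wedge\ \big(F(z)\ne0\ \vee\ n\|q-z\|^2\ge\delta^2\big).$$

By the cited theorem, $W$ is described by sign conditions on finitely many nonzero integer polynomials. Let $L\ge1$ bound their degrees, and let $H\ge1$ bound the sum of the absolute coefficients of each. Both $L$ and $\log_2H$ can be taken at most $2^{O(s^3)}$.

Fix $p$ with $\rho:=\rho(p)>0$, the other case being trivial. Put

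$$\delta:=\frac{\rho}{2H},\qquad \eta:=\min\{F(q):q\in[0,1]^n,\ \sqrt n\,\operatorname{dist}(q,Z)\ge\delta\}.$$

The minimum is over a compact set that contains $p$ and misses $Z$. Hence $0<\eta\le F(p)$.

We have $(\delta,\eta)\in W$, and $(\delta,\eta')\notin W$ for all $\eta'<\eta$. So one of the polynomials describing $W$ vanishes at $(\delta,\eta)$. Divide it by the largest power of its second variable that divides it. As $\eta>0$, the quotient $R$ satisfies $R(\delta,\eta)=0$, and $R(\cdot,0)$ is not the zero polynomial.

The lowest-degree nonzero coefficient of $R(\cdot,0)$ has absolute value at least one, and $\delta H\le1/2$. Therefore $|R(\delta,0)|\ge\delta^L/2$. If $\eta\le1$, we also have

$$|R(\delta,0)|=|R(\delta,0)-R(\delta,\eta)|\le H\eta.$$

This gives $\eta\ge\delta^L/(2H)$, which is also true if $\eta>1$. Thus

$$F(p)\ge\frac{\rho^L}{(2H)^{L+1}}.$$

Choose $c$ so that $2^N\ge(L+1)\log_2(2H)+1$ for all instances. Then $2^N\ge L$, and

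$$(\rho/2)^{2^N}\le\rho^L\,2^{-2^N}\le F(p)/2.\qquad ∎$$

### Proof of Theorem 4

*Size.* Line 2 is implemented by a chain whose $j$-th node records the first success so far. Each equality in line 5 is implemented by a chain of binary nodes that compare one coordinate at a time. Lines 3 and 4 copy the input twice, and line 6 adds $O(N)$ nodes with tables of constant size. The construction therefore takes polynomial time.

*Pure members.* Call a member *pure* if it is the BN in which each coin pair consists of two independent tosses with a common bias. Let $p$ list the biases in line 1, and $t_1,\dots,t_N$ those in line 6. The joint PMF of a BN is multilinear in its root PMFs, so every member is a finite mixture of pure members.

*Part (a).* In a pure member, $\mathbf X,\mathbf X',\mathbf Y,\mathbf Y'$ are independent. The first two have PMF $P_{\theta(p)}$ and the last two have PMF $\tilde P$. Hence $\mathbb E[C_0]=F(p)\ge0$. A mixture has $\mathbb E[C_0]=0$ exactly when all its components of positive weight have $p\in Z$. This proves (a).

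*Part (b): the cost.* In a pure member, let $\tau_k:=\mathbb E[G_k]=t_1\cdots t_k$ and $c_k:=\mathbb E[C_k]$. Then $\tau_0=1$ and

$$c_0=F(p),\qquad c_k=\tfrac12c_{k-1}+\tau_{k-1}t_k^2,$$

so every $c_k$ is nonnegative. If $\tau_N>0$, put $h_k:=c_k/(2\tau_k)$. The recursion becomes

$$h_0=\frac{F(p)}2,\qquad h_k=\frac12\Big(\frac{h_{k-1}}{t_k}+t_k\Big)\ \ge\ \sqrt{h_{k-1}}.\tag{4}$$

Lemma 7 now gives $2h_N\ge\rho(p)$, that is,

$$c_N\ge\tau_N\,\rho(p).\tag{5}$$

Inequality (5) also holds if $\tau_N=0$.

*Part (b): no member exceeds the bound.* Put $\mu^*:=\overline Q(g|e)$ and $\varphi:=(g-\mu^*)1_e$. The function $\varphi$ takes values in $[-\mu^*,1-\mu^*]$, and $\mathbb E_z[\varphi]\le0$ for all $z\in Z$. By (3), $\mathbb E_p[\varphi]\le\rho(p)$.

In a pure member $G$ is independent of $\mathbf U$. Together with (5), this gives

$$\mathbb E[\varphi G-C]=\tau_N\,\mathbb E_p[\varphi]-c_N\le0.$$

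By linearity, $\mathbb E_P[\varphi G-C]\le0$ for every member $P$. So every ratio in (1) is at most $\mu^*$, and the right side of (2) holds for all $\mu\ge\mu^*$.

*Part (b): the bound is approached.* Take $p\in Z$ with $P_{\theta(p)}(e)>0$, and $0<\eta\le1/2$. Here $h_0=0$, so $t_1:=2\eta$ gives $h_1=\eta$. For $k\ge2$ choose $t_k:=\sqrt{h_{k-1}}\in(0,1]$, which gives equality in (4). Then $h_N=\eta^{1/2^{N-1}}$.

For this pure member, the ratio in (1) equals

$$\mathbb E_p[g|e]-\frac{2h_N}{P_{\theta(p)}(e)}.$$

It tends to $\mathbb E_p[g|e]$ as $\eta\to0$. Taking the supremum over $p$ proves (1). If $\mu<\mu^*$, some ratio exceeds $\mu$, so the right side of (2) fails. ∎

### Proof of Theorem 5

The upper expectation is attained with all vacuous roots deterministic. Then $D_b$ and $D_b'$ are independent, with common bias $\sum_j\beta_j2^{j-1-b}$. This bias ranges over $\Gamma:=\{0,2^{-b},\dots,1-2^{-b}\}$. Hence

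$$\overline{\mathbb E}[g-2^bC_0]=\max_{p\in\Gamma^n}\big(\mathbb E_p[g]-2^bF(p)\big).$$

Let $z\in Z$ attain $\overline Q(g)$, and choose $p\in\Gamma^n$ with $\|p-z\|_1\le\alpha:=n2^{-b}$. By coupling the coins, $\mathbb E_p[g]\ge\overline Q(g)-\alpha$ and

$$F(p)\le\|P_{\theta(p)}(\mathbf X)-\tilde P\|_1^2\le4\alpha^2.$$

Since $\alpha+2^b\cdot4\alpha^2\le5n^22^{-b}$, the first inequality follows.

For the second, take any $p$. If $F(p)\ge2^{-b}$, the objective is at most $0\le\overline Q(g)$. Otherwise, (3) and Lemma 7 bound it by $\overline Q(g)+\rho(p)\le\overline Q(g)+2^{1-b/2^N}$. ∎

### Proof of Proposition 6

*(a)* For $\lambda\in[0,1]$, take $g_\lambda:=V_0(\lambda+V_1)/2$ and $e=\Omega_{\mathbf U}$. Then

$$\overline Q(g_\lambda)=\max_{p_0\in[0,1]}\frac{p_0(\lambda+1-p_0)}2=\frac{(1+\lambda)^2}8.$$

A polytope described by $\sigma_i$ vertices or inequalities has at most $2^{\sigma_i}$ vertices. So the members of the CN form a polytope with $k\le2^\sigma$ vertices.

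Let $\psi(\lambda)$ be the right side of (1). We may assume it is defined and finite, since otherwise the claim is immediate. The members with $P(G=1)>0$ are then dense in the polytope. Thus $\psi(\lambda)\le\mu$ if and only if $\mathbb E_P[(g_\lambda-\mu)G-C]\le0$ at every vertex $P$.

At a vertex with $P(G=1)=0$, this condition involves neither $\lambda$ nor $\mu$, and it holds because $\psi$ is finite. So $\psi$ is a maximum of at most $k$ affine functions. In particular, it is affine on some interval of length $1/k$.

Take the second difference at the endpoints and midpoint of that interval. It is zero for $\psi$ and $1/(16k^2)$ for $(1+\lambda)^2/8$. At one of the three points, the two functions therefore differ by at least $1/(64k^2)\ge4^{-\sigma-3}$.

*(b)* Add to Example 3 a context $J=3$ in which $X=V_0V_1$. For $0\le\varepsilon<1/4$, let $\tilde P_\varepsilon$ make $J$ uniform, with $\tilde P_\varepsilon(X=1|J=j)$ equal to $1/2$ for $j\le2$ and to $1/4-\varepsilon$ for $j=3$. Compatibility now requires $p_0+p_1=1$ and $p_0p_1=1/4-\varepsilon$. The counterfactual event $V_0=1$ thus has upper bound $1/2+\sqrt\varepsilon$.

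Suppose $k$ roots carry the data. Fix any choice from the other CSs, or any mixture of such choices. Passing from $\tilde P_0$ to $\tilde P_\varepsilon$ multiplies each joint probability by a factor between $(1-4\varepsilon)^k$ and $(1+4\varepsilon)^k$.

Null events are therefore unchanged, and conditional probabilities change by $O(\varepsilon)$, uniformly over the members. So do their suprema. They cannot equal $1/2+\sqrt\varepsilon$ for all small $\varepsilon\ge0$. ∎
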